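# Approximate Cross-Validation for the Graphical Lasso with More Variables than Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical lasso is designed for problems with more variables than samples, and approximate cross-validation (ACV) tunes it without refitting. Existing guarantees for ACV do not reach this regime, where deleting one observation is no longer a small perturbation. We prove that a closed-form ACV score nevertheless tracks the Kullback–Leibler risk with vanishing relative error, even when the dimension $p$ is exponential in a power of the sample size $n$. No sparsity, incoherence or support stability is assumed. The error is controlled by two observable features of the fit: its spectral norm and the h-index of its graph. For fits of bounded norm, an h-index of $o(n/\log^6p)$ suffices, while an h-index of order $n$ does not. We deduce an oracle inequality with leading constant one, a high-dimensional equivalence between ACV and AIC, and consistent graph recovery from an ACV-tuned fit with $p>n$.

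## 1 Introduction

The graphical lasso [8, 23] estimates a graph through the zero pattern of a precision matrix. Its output depends on a penalty that must be chosen from the data. In many applications $p$ exceeds $n$, so a useful tuning rule has to be both cheap and accurate in that regime.

Information criteria [7, 23] are cheap, but they require an analytic price for each edge. For the lasso in linear regression, the price that estimates risk is known [24]. For penalized likelihoods such as the graphical lasso, it has been derived in fixed dimension [13]. Cross-validation (CV) needs no such price, but it refits the model on smaller samples.

ACV replaces the refits by a local expansion around one fit. Scores of this kind were proposed for the graphical lasso in [9, 21], and Wilson et al. [22] analyze a proximal version under curvature and smoothness conditions. The high-dimensional theory of ACV [1, 3, 10, 15, 19] concerns regression losses and does not cover the log-determinant loss. Recently, Lyu, Kolar and Aragam [11] showed that ACV followed by a correction step recovers the graph. Their proofs require $p^2\log(np)=O(n^{4/5})$ [11, Appendix C], and hence $p\lesssim n^{2/5}$.

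There are two obstacles to going beyond $p=n$. Deleting one observation changes the sample covariance by about $p/n$ in operator norm. It can also change the fitted graph, which a closed-form score holds fixed.

In this work we avoid both obstacles by comparing ACV with the risk directly, without passing through the leave-one-out fits. To our knowledge, this gives the first proof that a single-fit score estimates the risk of the graphical lasso when $p>n$. Our contributions are the following.

1. **A negative result: Dense fits.** ACV misjudges the risk by a constant factor on fits with about $n$ nodes of degree about $n$. When $p>n$, it is unbounded below along the path.
2. **A positive result: Risk consistency.** Up to logarithmic factors and the norm of the fit, such a set of nodes is the only obstruction. This holds for every well-conditioned covariance, sparse or not.
3. **Optimal tuning and graph recovery.** For Gaussian data, ACV attains the oracle risk up to a factor $1+o(1)$ among fits that pass an observable check. For sparse models, a short correction then recovers the graph.

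### 1.1 Problem set-up

We observe independent copies $X^{(1)},\dots,X^{(n)}$ of a centered vector in $\mathbb R^p$ with covariance $\Sigma$. The graph $G=([p],E)$ is the off-diagonal support of $\Theta^*=\Sigma^{-1}$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Let $S_i=X^{(i)}X^{(i)\top}$ and $S=n^{-1}\sum_iS_i$. As in [11], the estimator is

$$
\widehat\Theta^\lambda=\arg\min_{\Theta\succ0}\ \ell(\Theta)+\lambda\|\Theta\|_1,
\qquad \ell(\Theta)=\langle S,\Theta\rangle-\log\det\Theta. \tag{1}
$$

We fix $\kappa\ge1$ and assume the following throughout.

- **(A1)** *High dimensionality.* $p\ge n/2$.
- **(A2)** *Nonsingularity.* $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
- **(A3)** *Distribution.* $X^{(i)}=\sqrt{a_i}\,z_i$, where $z_i\sim\mathcal N(0,\Sigma)$ is independent of $a_i\in[\kappa^{-1},\kappa]$, and $\mathsf Ea_i=1$.
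- **(A4)** *Grid.* The penalty ranges over a deterministic set $\Lambda\subset(0,\kappa]$ with $|\Lambda|\le n^2$.

Put $v=\mathsf{Var}(a_i)$. The Gaussian graphical model is the case $v=0$. When $v>0$, the likelihood in (1) is misspecified and $G$ is the partial correlation graph. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise.

### 1.2 Cross-validation for graph selection

CV estimates the validation loss on a fresh observation. Subtracting the expected loss of $\Theta^*$ leaves the risk

$$
\mathcal R(\lambda)=\mathsf{Tr}(\Sigma\widehat\Theta^\lambda)-\log\det(\Sigma\widehat\Theta^\lambda)-p .
$$

This is twice the Kullback–Leibler divergence from $\mathcal N(0,\Sigma)$ to the fitted Gaussian law. We ask whether ACV estimates $\mathcal R(\lambda)$ with small *relative* error, up to an additive term that does not depend on $\lambda$. This is the accuracy needed to compete with the oracle penalty.

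## 2 Approximate cross-validation for graph selection

Fix $\lambda$, and write $\Theta=\widehat\Theta^\lambda$, $W=\Theta^{-1}$ and $A=\operatorname{supp}\Theta$, diagonal included. Let $\mathbb S_A$ be the space of symmetric matrices supported on $A$. Its dimension $\mathrm{df}(\lambda)$ is $p$ plus the number of fitted edges. Let $P_A$ set the entries outside $A$ to zero, and define

$$
H:\mathbb S_A\to\mathbb S_A,\quad H(V)=P_A(WVW),\qquad J=H^{-1}P_A .
$$

A Newton step on the fitted support approximates the $i$th leave-one-out fit by $\widetilde\Theta_i=\Theta+J(S_i-S)/(n-1)$. Expanding the validation loss to first order gives

$$
\mathrm{ACV}(\lambda)=\ell(\Theta)+\Pi(\lambda),\qquad
\Pi(\lambda)=\frac1{n(n-1)}\sum_{i=1}^n\langle S_i-S,\,J(S_i-S)\rangle. \tag{2}
$$

This is Stone's trace correction [20], restricted to the support as in [19].

The score differs from that of [11] in two ways. First, [11, 21] restrict the inverse Hessian to $A$, whereas we invert the restricted Hessian. The latter is the derivative of the estimator, and our results concern it alone.

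Second, we linearize the log-determinant, so the score is always finite. This change is harmless whenever all $\widetilde\Theta_i\succeq\Theta/2$. The inequality $0\le x-\log(1+x)\le x^2$ for $x\ge-1/2$ then puts the unlinearized score within $\Pi/(n-1)$ of (2).

## 3 Inconsistency of ACV on dense fits

In high dimensions, ACV cannot be trusted along the whole path.

**Proposition 3.1 (Dense fits).**

*(a) If $p>n$, then for every data set, $\mathrm{ACV}(\lambda)\to-\infty$ and $\mathcal R(\lambda)\to\infty$ as $\lambda\downarrow0$.*

*(b) If the data are Gaussian and $p=\lceil n/2\rceil$, then, in probability as $n\to\infty$,*

$$
\lim_{\lambda\downarrow0}\frac{\mathrm{ACV}(\lambda)-\ell(\Theta^*)}{\mathcal R(\lambda)}\longrightarrow1-\frac1{2\log2}\approx0.28 .
$$

The limiting fit in (b) is $S^{-1}$, whose eigenvalues are bounded above and below. Good conditioning therefore does not prevent the failure.

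## 4 Risk consistency: When ACV can be trusted

Define three quantities from the fit:

$$
\begin{aligned}
h(\lambda)&=\max\{m:\widehat\Theta^\lambda\text{ has at least }m\text{ rows with at least }m\text{ nonzero entries}\},\\
B(\lambda)&=\max\{1,\|\widehat\Theta^\lambda\|\},\\
\delta(\lambda)&=(\log p)^2\big(B(\lambda)^7h(\lambda)/n\big)^{1/3}.
\end{aligned}
$$

We call $h$ the h-index of the fit. It is at most the maximum degree plus one, and at most $\sqrt{2\,\mathrm{df}}$. At most $h$ rows have more than $h$ nonzero entries.

Let $\bar a$ and $\hat v$ be the empirical mean and variance of $a_1,\dots,a_n$. Put

$$
c_n=\ell(\Theta^*)+\hat v\,p/n,\qquad r_n=p(\bar a-1)^2 .
$$

Neither depends on $\lambda$. The term $r_n$ measures the sampling error in the overall scale of the data. It has mean $vp/n$ and is zero for Gaussian data.

**Theorem 4.1 (Risk consistency).** *With probability at least $1-C/n$, every $\lambda\in\Lambda$ with $\delta(\lambda)\le1$ satisfies*

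$$
\big|\mathrm{ACV}(\lambda)-c_n-\mathcal R(\lambda)\big|\le C\delta(\lambda)\,\mathcal R(\lambda)+2\sqrt{r_n\mathcal R(\lambda)} .
$$

For Gaussian data and fits of bounded norm, the relative error vanishes in either of two cases:

- the maximum degree is $o(n/\log^6p)$, however many edges there are;
- $\mathrm{df}=o(n^2/\log^{12}p)$, however large the hubs are.

Proposition 3.1(b) has $h\asymp n$ and $\mathrm{df}\asymp n^2$, so both ranges are sharp up to logarithms. The theorem places no sparsity condition on $\Theta^*$ and does not require the fit to be close to it.

The proof has two steps. Gaussian integration by parts identifies the gap between test and training loss with an unobservable quadratic statistic built from $J$. This step follows Stein [18] and the second-order analysis of Bellec and Zhang [4], which was applied to ACV for regression in [3]. A law of large numbers, uniform over all fits of small h-index, then shows that this statistic and the quartic statistic $\Pi$ have the same leading term.

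That leading term has a simple form.

**Theorem 4.2 (Connection to AIC).** *On the event of Theorem 4.1, and for the same $\lambda$,*

$$
\Big|\Pi(\lambda)-\frac{\hat vp}n-\frac{2(1+v)\,\mathrm{df}(\lambda)}n\Big|\le C\,\|(\widehat\Theta^\lambda)^{-1}\|^2\,\delta(\lambda)\,\mathcal R(\lambda).
$$

For Gaussian data and well-conditioned fits, the AIC score $\ell(\widehat\Theta^\lambda)+2\,\mathrm{df}/n$ therefore inherits the guarantee of Theorem 4.1, even with far more parameters than observations. Under misspecification, AIC underprices each edge by the factor $1+v$. ACV finds this factor from the data.

## 5 Tuning: An oracle inequality

Fix a tolerance $\delta_0$. Call $\lambda\in\Lambda$ *certified* if $\delta(\lambda)\le\delta_0$, and let $\lambda_{\rm ACV}$ minimize (2) over the certified penalties. If there are none, take $\lambda_{\rm ACV}=\max\Lambda$.

**Theorem 5.1 (Oracle inequality).** *The following hold with probability at least $1-C/n$.*

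*(a) If $\delta_0\le c$ and some penalty is certified, then*

$$
\sqrt{\mathcal R(\lambda_{\rm ACV})}\le(1+C\delta_0)\min_{\lambda\ \mathrm{certified}}\sqrt{\mathcal R(\lambda)}+4\sqrt{r_n}.
$$

*(b) Let $\delta_0=1/\log n$ and $p\le n^{1.05}$. Then every $\lambda\in\Lambda$ with $\mathcal R(\lambda)\le n^{0.055}$ is certified. If such a $\lambda$ exists, the minimum in (a) equals the minimum over all of $\Lambda$.*

For Gaussian data, (a) has leading constant $1+O(\delta_0)$ and no additive remainder. Part (b) applies to every graph of bounded degree, without incoherence, when the grid is as in Theorem 6.1 below (see Appendix B.2). For Gaussian models of this kind, and in particular when $p/n$ tends to any constant larger than one,

$$
\mathcal R(\lambda_{\rm ACV})\big/\min_{\lambda\in\Lambda}\mathcal R(\lambda)\to1\quad\text{in probability}.
$$

## 6 Correcting the ACV-selected graph

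The screening argument of [11] uses the fact that the total risk is smaller than the cost of omitting one edge. This is unavailable at the risk level $p\log p/n$ when $p>n$. The certificate provides a substitute: a true edge can be missed only if both its endpoints are hubs, and there are few hubs.

**Algorithm 1 (Correction of the certified fit).**

1. Compute $\Theta=\widehat\Theta^{\lambda_{\rm ACV}}$ with $\delta_0=1/\log n$, together with its $h$ and $B$.
2. Let $U$ be the set of rows with more than $h$ nonzero entries, and put $t=B\sqrt{h/n}\,\log p$.
3. For each pair $\{j,l\}\not\subseteq U$, keep the edge if $|\Theta_{jl}|>t$.
4. For each $j\in U$, let $T_j$ consist of $U$ and the neighbors of $j$ kept in Step 3. For $l\in U\setminus\{j\}$, keep the edge if $|((S_{T_jT_j})^{-1})_{jl}|>t$.

**Theorem 6.1 (Selection consistency).** *Let $G$ have maximum degree at most a constant $d$. Let $\Lambda$ meet $[x,2x]$ for every $x\in[n^{-1/2},1/2]$, and write $\theta_{\min}=\min_{(j,l)\in E}|\Theta^*_{jl}|$. Assume one of the following:*

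*(i) $p\le n^{1.05}$ and $\theta_{\min}\ge n^{-1/7}$;*

*(ii) $\log p\le n^{1/7}$, $\theta_{\min}\ge(\log p)^{-2}$, and $\sum_{l\ne j}|\Theta^*_{jl}|\le0.4\,\Theta^*_{jj}$ for all $j$.*

*Then, with probability tending to one, $\mathcal R(\lambda_{\rm ACV})\le C_{\kappa,d}\,p\log p/n$, the selected graph contains every true edge with an endpoint outside $U$, and Algorithm 1 returns $G$.*

Other estimators with analytically chosen penalties recover sparse graphs from weaker signals [6, 12]. The role of Theorem 6.1 is to extend the screen-and-correct strategy of [11] beyond $p=n$.

## 7 Conclusion and limitations

One fit of the graphical lasso carries enough information to assess its own risk in high dimensions, and its degree sequence and norm indicate when that assessment is reliable.

The results have several limitations. The powers of $B$ and $\log p$ in the certificate are conservative, and we have not calibrated it numerically. Theorems 4.1 and 5.1(a) allow exponentially large $p$, but we prove that the best penalty on the whole grid is certified only under the conditions of Theorem 5.1(b). The proofs also use a conditionally Gaussian law and a bounded condition number, so discrete data remain open.

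## A Analysis of the ACV estimate

### A.1 Notation and basic estimates

Put $L=\log p$. We may take $n$ larger than any given constant. We may also assume $L^6\le n$, since otherwise no fit has $\delta\le1$. We drop the dependence on $\lambda$ and write

$$
\Delta=\Theta-\Theta^*,\qquad\rho=\|\Delta\|_F^2,\qquad k=|A|,\qquad\text{so that }p\le\mathrm{df}\le k\le2\,\mathrm{df}.
$$

Let $A_j$ be the support of row $j$, and let $d_j=|A_j|$. The KKT conditions give

$$
\|W-S\|_\infty\le\lambda,\qquad (W-S)_{jl}=\lambda\,\mathsf{sign}(\Theta_{jl})\ \text{ on }A,\qquad\langle S,\Theta\rangle+\lambda\|\Theta\|_1=p. \tag{3}
$$

For symmetric $Y$, we have $\langle Y,JY\rangle=\max_{V\in\mathbb S_A}\{2\langle V,Y\rangle-\mathsf{Tr}(VWVW)\}$. Dropping the support constraint yields

$$
\|J^{1/2}Y\|_F\le\|\Theta^{1/2}Y\Theta^{1/2}\|_F,\qquad0\preceq J\preceq B^2P_A. \tag{4}
$$

Write $J=\sum_m\langle Y_m,\cdot\rangle Y_m$ with $Y_m\in\mathbb S_A$, and define

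$$
f_1(z)=\|J^{1/2}(zz^\top-\Sigma)\|_F^2,\qquad
f_2(z)=2\sum_mz^\top Y_m\Sigma Y_mz,\qquad
\tau=2\sum_m\mathsf{Tr}(Y_m\Sigma Y_m\Sigma).
$$

Equivalently, $f_2(z)=\frac12\mathsf E_{z'}\|J^{1/2}(zz'^\top+z'z^\top)\|_F^2$ with $z'\sim\mathcal N(0,\Sigma)$. For fixed $J$, both $f_1$ and $f_2$ have mean $\tau$ under $\mathcal N(0,\Sigma)$. Finally, put

$$
N=S-\bar a\Sigma,\qquad g=-\langle N,\Delta\rangle,\qquad m_2=\frac1n\sum_ia_i^2,\qquad\omega=\frac1{n^2}\sum_ia_i^2f_2(z_i).
$$

Let $\mathbf Z$ have rows $z_i^\top$. Let $\Theta^*_{(m)}$ keep the $m$ entries of $\Theta^*$ of largest magnitude and set the others to zero. The following event $\mathcal G$ has probability at least $1-C/n$.

- **(G1)** $\|\mathbf Z\|_\infty\le C\sqrt L$, $\ \|\mathbf Z\|\le C\sqrt p$, and $|\bar a-1|+|m_2-1-v|\le C\sqrt{L/n}$.
- **(G2)** $\|n^{-1}\sum_ia_i^r(z_iz_i^\top-\Sigma)_{UU}\|\le C\sqrt{|U|L/n}$ for $r=1,2$ and all $|U|\le n/L$.
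- **(G3)** $|\langle N,\Theta^*-\Theta^*_{(m)}\rangle|\le C\sqrt{L/n}\,\|\Theta^*-\Theta^*_{(m)}\|_F$ for all $m\le p^2$.

Indeed, (G1) follows from standard Gaussian bounds and Hoeffding's inequality. For (G2) and (G3), the variable $\langle zz^\top-\Sigma,Y\rangle$ has sub-exponential norm at most $C\|Y\|_F$. Apply Bernstein's inequality and a union bound, using a $1/4$-net of the unit sphere of each $\mathbb R^U$ for (G2).

On $\mathcal G$, we have $e:=\|S-\Sigma\|_\infty\le C\sqrt{L/n}$. Also $c\le W_{jj}=S_{jj}+\lambda\le C_0$ for a constant $C_0$.

**Lemma A.1.** *On $\mathcal G$, every fit with $\lambda\in\Lambda$ satisfies:*

*(a) $\mathsf{Tr}H\le Ck$ and $k\le C\,\mathsf{Tr}J\le C'\tau$;*

*(b) $|g|\le C\sqrt{\rho kL/n}$;*

*(c) $\rho\le CB\mathcal R$, $\ B\le C(1+\mathcal R)$, and $|\langle\Sigma,\Delta\rangle|\le2\sqrt{p\mathcal R}+2\mathcal R$.*

*Proof.* (a) In the standard orthonormal basis of $\mathbb S_A$, the diagonal entries of $H$ are at most $2C_0^2$. Moreover, $\mathsf{Tr}J\ge\mathrm{df}^2/\mathsf{Tr}H$ and $\tau\ge2\kappa^{-2}\mathsf{Tr}J$.

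(b) Since $\Theta$ has $k$ nonzero entries, $\|\Theta^*-\Theta^*_{(k)}\|_F\le\sqrt\rho$. Hence $\|\Theta-\Theta^*_{(k)}\|_1\le2\sqrt{2k\rho}$. Now use $\|N\|_\infty\le C\sqrt{L/n}$ and (G3).

(c) Let $\theta_j$ be the eigenvalues of $\Sigma^{1/2}\Theta\Sigma^{1/2}$, and let $\psi(x)=x-1-\log x$. Then $\mathcal R=\sum_j\psi(\theta_j)$. The claims follow from

$$
(x-1)^2\le2\max(1,x)\psi(x),\qquad\max(1,x)\le2+2\psi(x),
$$

together with Cauchy–Schwarz for the last one. ∎

The two main steps are the following lemmas, proved in Appendix C.

**Lemma A.2 (Integration by parts).** *With probability at least $1-C/n$, every $\lambda\in\Lambda$ with $B\le\sqrt n$ satisfies*

$$
|\omega-g|\le CBL^{1/4}n^{-1/3}(\rho+k/n).
$$

**Lemma A.3 (Uniform law).** *Put $\varepsilon=L(B^4h/n)^{1/3}$. With probability at least $1-C/n$, every $\lambda\in\Lambda$ with $\varepsilon\le1$ satisfies*

$$
\Big|\frac1n\sum_ia_i^2f_r(z_i)-m_2\tau\Big|\le C\varepsilon(\tau+k),\qquad r=1,2.
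$$

In the proofs of the theorems, we work on the intersection of $\mathcal G$ with these two events.

### A.2 Proof of Theorem 4.1

Since $\delta=LB\varepsilon\le1$, we have $\varepsilon\le1/L$ and $B\le\sqrt n$. Lemmas A.1(a), A.2 and A.3 give

$$
|g-m_2\tau/n|\le C\varepsilon(\rho+\tau/n). \tag{5}
$$

We first bound $\tau$ by the risk. As $\varepsilon$ is small and $m_2\ge\kappa^{-2}$, (5) and Lemma A.1(b) imply $\tau/n\le C\sqrt{\rho L\tau/n}+C\rho$. Solving this inequality and using Lemma A.1(c),

$$
k/n\le C\tau/n\le C'L\rho,\qquad\varepsilon(\rho+\tau/n)\le C\varepsilon LB\mathcal R=C\delta\mathcal R. \tag{6}
$$

Next we evaluate $\Pi$. The matrices

$$
S_i-\bar a\Sigma=a_i(z_iz_i^\top-\Sigma)+(a_i-\bar a)\Sigma
$$

have average $N$. With $N'=n^{-1}\sum_ia_i(a_i-\bar a)(z_iz_i^\top-\Sigma)$, it follows that

$$
(n-1)\Pi=\frac1n\sum_ia_i^2f_1(z_i)+\hat v\langle\Sigma,J\Sigma\rangle+2\langle N',J\Sigma\rangle-\langle N,JN\rangle. \tag{7}
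$$

By (G2) and (4), both $\langle N,JN\rangle$ and $\langle N',JN'\rangle$ are at most $CB^2kL/n\le C\varepsilon^2k$.

Since $H\Theta=P_AW$, we have $JW=\Theta$, and so $\|J^{1/2}W\|_F^2=p$. By (4),

$$
\|J^{1/2}(\Sigma-W)\|_F\le\|\Theta^{1/2}\Sigma\Theta^{1/2}-I\|_F=\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F\le\kappa\sqrt\rho .
$$

Thus $|\langle\Sigma,J\Sigma\rangle-p|\le C(\sqrt{p\rho}+\rho)$. By Cauchy–Schwarz, the cross term in (7) is $O(\varepsilon(k+\rho))$. Note also that $\sqrt{p\rho}/n\le n^{-1/2}(\rho+k/n)$ and $n^{-1/2}\le\varepsilon$. Applying Lemma A.3 to the first term of (7),

$$
|\Pi-\hat vp/n-m_2\tau/n|\le C\varepsilon(\rho+\tau/n). \tag{8}
$$

Finally,

$$
\ell(\Theta)-\ell(\Theta^*)=\mathcal R-g+(\bar a-1)\langle\Sigma,\Delta\rangle .
$$

Adding $\Pi$ and using (5), (6) and (8), we obtain

$$
|\mathrm{ACV}-c_n-\mathcal R|\le C\delta\mathcal R+|\bar a-1|\,|\langle\Sigma,\Delta\rangle| .
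$$

Lemma A.1(c) and $|\bar a-1|\le C\delta$ complete the proof. ∎

### A.3 Proof of Theorem 4.2

By (6), (8) and (G1), it suffices to show that $|\tau/2-\mathrm{df}|/n\le C\|W\|^2\delta\mathcal R$.

Let $Y\otimes Y'$ denote the map $V\mapsto YVY'$, and extend $J$ by zero to antisymmetric matrices. Then $\tau/2=\mathsf{Tr}(J(\Sigma\otimes\Sigma))$ and $\mathrm{df}=\mathsf{Tr}(J(W\otimes W))$. With $\Gamma=W-\Sigma=-\Sigma\Delta W$,

$$
\mathrm{df}-\tau/2=\mathsf{Tr}\big(J(W\otimes\Gamma+\Gamma\otimes\Sigma)\big).
$$

For symmetric $Y$, the Hilbert–Schmidt norm satisfies

$$
\begin{aligned}
\|P_A(Y\otimes\Gamma)P_A\|_{\rm HS}^2
&=\sum_{j,l}\Gamma_{jl}^2\|Y_{A_jA_l}\|_F^2
\le\|Y\|^2\sum_{j,l}\Gamma_{jl}^2\min(d_j,d_l)\\
&\le h\|Y\|^2\big(\|\Gamma\|_F^2+k\|\Gamma\|_\infty^2\big).
\end{aligned}
$$

The last step uses that at most $h$ rows have $d_j>h$. The same bound holds for $\Gamma\otimes Y$.

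By (3), $\|\Gamma\|_\infty\le\lambda+e\le|\Gamma_{jl}|+2e$ for every $(j,l)\in A$. Summing the squares over $A$ and using (6),

$$
k\|\Gamma\|_\infty^2\le2\|\Gamma\|_F^2+8ke^2\le C\|W\|^2L^2\rho .
$$

Also, $\|J\|_{\rm HS}^2\le B^2\mathsf{Tr}J\le CB^2nL\rho$. Cauchy–Schwarz and Lemma A.1(c) now give

$$
|\mathrm{df}-\tau/2|/n\le C\|W\|^2BL^{3/2}\sqrt{h/n}\,\rho\le C\|W\|^2\delta\mathcal R .\qquad∎
$$

### A.4 Proof of Proposition 3.1

(a) By (3) and (4),

$$
n(n-1)\Pi\le\sum_i\langle S_i,\Theta\rangle^2\le(n\langle S,\Theta\rangle)^2\le n^2p^2 .
$$

So $\Pi$ is bounded in $\lambda$. Take a unit vector $u$ with $Su=0$, and evaluate the objective in (1) at $I+\lambda^{-1}uu^\top$. This gives

$$
\ell(\Theta)\le\mathsf{Tr}S+\log\lambda+\lambda p+p\to-\infty .
$$

Hence $\mathrm{ACV}\to-\infty$. It also follows that $\det\Theta\to\infty$, and so $\mathcal R\to\infty$.

(b) Almost surely, $S^{-1}$ exists and has no zero entry. By (3), $\Theta\to S^{-1}$, and the support is eventually full.

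We use the Marchenko–Pastur law at ratio $1/2$ and the convergence of the extreme eigenvalues to its edges [2]. They give, in probability,

$$
p^{-1}\mathsf{Tr}(\Theta^*S)\to1,\qquad p^{-1}\mathsf{Tr}(\Sigma S^{-1})\to2,\qquad p^{-1}\log\det(\Theta^*S)\to\log2-1 .
$$

Thus $\mathcal R/p\to\log2$ and $(\ell(S^{-1})-\ell(\Theta^*))/p\to\log2-1$.

With $q_i=\langle S_i,S^{-1}\rangle$, we have $n(n-1)\Pi=\sum_i(q_i^2-2q_i+p)$. Since $q_i/n\sim\mathrm{Beta}(p/2,(n-p)/2)$, it follows that $\Pi/p\to1/2$. The ratio therefore tends to $(\log2-1/2)/\log2$. ∎

## B Tuning and graph recovery

### B.1 Proof of Theorem 5.1

(a) Let $x^2=\mathcal R(\lambda_{\rm ACV})$, and let $y^2$ be the smallest certified risk, with $x,y\ge0$. Theorem 4.1 gives

$$
x^2-y^2\le C\delta_0(x^2+y^2)+2\sqrt{r_n}(x+y).
$$

Hence $x-y\le C\delta_0(x+y)+2\sqrt{r_n}$. This proves the claim once $C\delta_0\le1/2$.

(b) We show that a fit with small risk has few edges. Define a positive semidefinite operator $Q$ on $\mathbb S_A$ by

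$$
\langle V,QV\rangle=\frac2{n^2}\sum_ia_i^2z_i^\top V\Sigma Vz_i .
$$

Then $\omega=\mathsf{Tr}(H^{-1}Q)$. By (G1), $\|Q\|\le Cp/n^2$. By (G2), the diagonal entries of $Q$ in the standard basis are at least $c/n$. Cauchy–Schwarz and Lemma A.1(a) give

$$
(ck/n)^2\le(\mathsf{Tr}Q)^2\le\mathsf{Tr}(H^{-1}Q)\,\mathsf{Tr}(HQ)\le C\omega\,kp/n^2 .
$$

Thus $\omega\ge ck/p$ for every fit, certified or not.

Suppose now that $\mathcal R\le n^{0.055}$. By Lemma A.1(c), $B\le C(1+\mathcal R)$ and $\rho\le C(1+\mathcal R)^2$. Lemmas A.2 and A.1(b) yield

$$
ck/p\le C\sqrt{\rho kL/n}+CBL^{1/4}n^{-1/3}(\rho+k/n).
$$

Since $BL^{1/4}n^{-1/3}p/n\to0$, the term in $k/n$ can be absorbed on the left. Solving gives $k\le Cp^2L\rho/n$, and so

$$
h\le\sqrt k\le C(1+\mathcal R)\,p\sqrt{L/n}. \tag{9}
$$

Consequently,

$$
\delta^3\le CL^7(1+\mathcal R)^8p\,n^{-3/2}\le CL^7n^{-0.01},
$$

which is below $(\log n)^{-3}$ for large $n$. ∎

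### B.2 Proof of Theorem 6.1

In this proof, constants may also depend on $d$. Choose $\lambda_0\in\Lambda$ with $200e\le\lambda_0\le C\sqrt{L/n}$.

**The risk at $\lambda_0$.** We start from the usual basic inequality, as in [17]. Let $T=\operatorname{supp}\Theta^*$. Comparing the objective at $\Theta$ and at $\Theta^*$ gives

$$
\mathcal R\le\tfrac32\lambda_0\|P_T\Delta\|_1=\tfrac12\langle Y,\Delta\rangle,\qquad Y=3\lambda_0\,\mathsf{sign}(P_T\Delta).
$$

The matrix $\widetilde Y=\Sigma^{-1/2}Y\Sigma^{-1/2}$ has norm at most $3\kappa(d+1)\lambda_0\le1/2$. Maximizing over all positive definite matrices shows that

$$
\langle Y,\Delta\rangle-\mathcal R\le-\mathsf{Tr}\widetilde Y-\log\det(I-\widetilde Y)\le\|\widetilde Y\|_F^2 .
$$

Hence $\mathcal R(\lambda_0)\le\|\widetilde Y\|_F^2\le CpL/n$.

**The penalty $\lambda_0$ is certified.** In case (i), this follows from Theorem 5.1(b).

In case (ii), we show that the fit has no false edges, a conclusion familiar under incoherence [16]. We use the identity

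$$
\Delta=-\Theta^*\Gamma\Theta,\qquad\Gamma=W-\Sigma. \tag{10}
$$

For $s\in[0,1]$, solve (1) with input $\Sigma+s(S-\Sigma)$ and penalty $s\lambda_0$. The solution is continuous in $s$ and equals $\Theta^*$ at $s=0$. Let $x_s$ be the largest column $\ell_1$ norm of its error.

Suppose $s>0$ and $x_s\le c$ for a small constant $c$. Then $\|\Theta_{\cdot l}\|_1\le1.41\,\Theta_{ll}$ for all $l$. At a false edge $(j,l)$, separating the term $\Theta^*_{jj}\Gamma_{jl}\Theta_{ll}$ in (10) and using (3) would give

$$
|\Theta_{jl}|\le s\,\Theta^*_{jj}\Theta_{ll}\big[-(\lambda_0-e)+(1.4\cdot1.41-1)(\lambda_0+e)\big]<0 .
$$

So there are no false edges, and (10) gives $x_s\le C\lambda_0<c/2$. By continuity, this conclusion holds up to $s=1$. Therefore $h\le d+1$, $B\le C$, and $\delta(\lambda_0)\le CL^2n^{-1/3}\le1/\log n$.

**The selected penalty is small.** From now on, consider $\lambda=\lambda_{\rm ACV}$. Theorem 5.1(a) and (G1) give $\mathcal R\le CpL/n$. By Lemma A.1(c), $|\langle\Sigma,\Delta\rangle|\le Cp\sqrt{L/n}$. In particular,

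$$
\|\Theta\|_1\ge\mathsf{Tr}\,\Theta\ge\langle\Sigma,\Theta\rangle/\kappa\ge p/(2\kappa).
$$

The last identity in (3) gives $(\lambda-e)\|\Theta\|_1\le|\langle\Sigma,\Delta\rangle|$. Hence $\|\Gamma\|_\infty\le\lambda+e\le C\sqrt{L/n}$.

**The threshold separates the edges.** In case (i), Lemma A.1(c) and (9) give $t\le CL^3n^{-0.15}$. In case (ii), $t\le\delta^{3/2}/L^2$. In both cases $2t\le\theta_{\min}$ for large $n$.

For $l\notin U$ and any $j$, (10) yields

$$
|\Delta_{jl}|\le\|\Theta^*_{\cdot j}\|_1\|\Gamma\|_\infty\|\Theta_{\cdot l}\|_1\le CB\sqrt{hL/n}<t .
$$

Since $\Delta$ is symmetric, Step 3 classifies every pair not contained in $U$ correctly. This also proves the screening claim.

For $j\in U$, the set $T_j$ now contains $j$ and all its true neighbors, and $|T_j|\le h+d$. Column $j$ of $(\Sigma_{T_jT_j})^{-1}$ is therefore $\Theta^*_{T_j,j}$. By (G1) and (G2),

$$
\|(S_{T_jT_j})^{-1}-(\Sigma_{T_jT_j})^{-1}\|\le C\sqrt{hL/n}<t .
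$$

So Step 4 is correct as well. ∎

## C Technical lemmas

Throughout this appendix we condition on $a_1,\dots,a_n$.

### C.1 Proof of Lemma A.2

We use Meyer's inequality [14, Proposition 1.5.4]. If $\xi$ is a standard Gaussian vector, $q>1$, and the vector field $F$ and its weak derivative lie in $L^q$, then

$$
\|\langle\xi,F\rangle-\operatorname{div}F\|_{L^q}\le C_q\Big(\big\|\,\|F\|\,\big\|_{L^q}+\big\|\,\|\nabla F\|_{\rm HS}\big\|_{L^q}\Big). \tag{11}
$$

The constant $C_q$ does not depend on the dimension. We take $q=24$.

We also use two standard facts about locally Lipschitz maps. They are differentiable almost everywhere, and two such maps have equal derivatives almost everywhere on the set where they agree.

Write $\mathbf Z=\xi\Sigma^{1/2}$ with $\xi\in\mathbb R^{n\times p}$ standard Gaussian, and put $D_a=\operatorname{diag}(a_1,\dots,a_n)$. Let $\mathcal D$ be the derivative of $\xi\mapsto S$. Its adjoint is

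$$
\mathcal D^*Y=\tfrac2nD_a\xi\,\Sigma^{1/2}Y\Sigma^{1/2},\qquad\text{so}\qquad\big\|\,\|\mathcal D\|^2\big\|_{L^q}\le Cp/n^2 .
$$

**Constrained fits.** Let $\mathcal C$ be a closed convex subset of $\{\Theta\preceq bI\}$ that contains a positive definite matrix. Let $\Theta_{\mathcal C}(S)$ solve (1) over $\mathcal C$. The objective is $b^{-2}$-strongly convex there, so

$$
\|\Theta_{\mathcal C}(S)-\Theta_{\mathcal C}(S')\|_F^2\le-b^2\langle\Theta_{\mathcal C}(S)-\Theta_{\mathcal C}(S'),\,S-S'\rangle. \tag{12}
$$

Thus $\Theta_{\mathcal C}$ is Lipschitz in $S$. It is the gradient of the concave optimal value $\phi(S)$.

Put $\Delta_{\mathcal C}=\Theta_{\mathcal C}-\Theta^*$ and

$$
F(\xi)=\tfrac12\mathcal D^*\Delta_{\mathcal C}=\tfrac12\nabla_\xi\{\phi(S)-\langle S,\Theta^*\rangle\}.
$$

Its derivative in the direction $V$ is

$$
\nabla F[V]=\tfrac1nD_aV\Sigma^{1/2}\Delta_{\mathcal C}\Sigma^{1/2}-MV,\qquad M=-\tfrac12\mathcal D^*\,\nabla_\xi\Theta_{\mathcal C}. \tag{13}
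$$

The operator $M$ is symmetric almost everywhere, because $F$ is a gradient and the first operator in (13) is symmetric. By (12), $0\preceq M\preceq b^2\|\mathcal D\|^2I$. With $\omega_{\mathcal C}=\mathsf{Tr}M$ and $g_{\mathcal C}=-\langle N,\Delta_{\mathcal C}\rangle$, we obtain

$$
\langle\xi,F\rangle-\operatorname{div}F=\omega_{\mathcal C}-g_{\mathcal C},\qquad\|M\|_{\rm HS}^2\le b^2\|\mathcal D\|^2\omega_{\mathcal C}. \tag{14}
$$

**The derivative of the graphical lasso.** By (3), the unconstrained fit has norm at most $p/\lambda$. It is therefore also locally Lipschitz in $\xi$.

Almost everywhere, the derivative of $\Theta_{jl}$ vanishes where $\Theta_{jl}=0$. So every directional derivative $\dot\Theta$ lies in $\mathbb S_A$. The entries of $W-S$ on $A$ are locally constant, which gives $P_A(W\dot\Theta W+\dot S)=0$. Hence $\nabla_\xi\Theta=-J\mathcal D$ almost surely.

On the event $\{\Theta\in\mathcal C\}$ we have $\Theta_{\mathcal C}=\Theta$. Almost surely on this event, $g_{\mathcal C}=g$ and

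$$
\omega_{\mathcal C}=\tfrac12\mathsf{Tr}(\mathcal D^*J\mathcal D)=\tfrac12\sum_m\|\mathcal D^*Y_m\|_F^2=\omega. \tag{15}
$$

**Localization.** For $1\le b\le2\sqrt n$ and $s\ge p/n$, put $m=\min(\lfloor ns\rfloor,p^2)$ and

$$
\mathcal C_{b,s}=\big\{\Theta\preceq bI:\ \|\Theta-\Theta^*\|_F^2\le s,\ \ \|\Theta-\Theta^*_{(m)}\|_1\le3s\sqrt n\big\}.
$$

Call $(b,s)$ relevant if this set contains a positive definite matrix and $\|\Theta^*-\Theta^*_{(m)}\|_F^2\le s$. This is a deterministic condition. The argument of Lemma A.1(b) shows that if a fit has $B\le b$ and $\rho+k/n\le s$, then $(b,s)$ is relevant and $\Theta\in\mathcal C_{b,s}$.

Fix a relevant pair and let $\mathcal C=\mathcal C_{b,s}$. Then

$$
|g_{\mathcal C}|\le3s\sqrt n\,\|N\|_\infty+|\langle N,\Theta^*-\Theta^*_{(m)}\rangle|,\qquad\text{so}\qquad\|g_{\mathcal C}\|_{L^q}\le C\sqrt L\,s .
$$

Since $s\ge p/n\ge1/2$, we have $\|\,\|\mathcal D\|^2\|_{L^q}\le Cs/n$. Hence $F$ has $L^q$ norm at most $Cs/\sqrt n$. The first operator in (13) has Hilbert–Schmidt norm at most $C\sqrt{s/n}\le C's/\sqrt n$. By (11), (14) and Cauchy–Schwarz,

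$$
\|\omega_{\mathcal C}-g_{\mathcal C}\|_{L^q}\le\frac{Cs}{\sqrt n}+Cb\sqrt{\frac{s\,\|\omega_{\mathcal C}\|_{L^q}}n}.
$$

The norm $\|\omega_{\mathcal C}\|_{L^q}$ is finite, since $\omega_{\mathcal C}\le np\|M\|$. As $b\le2\sqrt n$, the last display implies $\|\omega_{\mathcal C}\|_{L^q}\le C\sqrt L\,s$. Substituting this back,

$$
\|\omega_{\mathcal C}-g_{\mathcal C}\|_{L^q}\le CbL^{1/4}s/\sqrt n .
$$

By Markov's inequality with $q=24$, we have $|\omega_{\mathcal C}-g_{\mathcal C}|\le bL^{1/4}n^{-1/3}s$ outside an event of probability $Cn^{-4}$.

Every fit with $B\le\sqrt n$ has $p/n\le\rho+k/n\le Cp^2$. Take a union bound over $\lambda\in\Lambda$ and dyadic values of $b$ and $s$. There are at most $Cn^2L^2\le Cn^3$ such triples. For each fit, choose $b$ and $s$ at most twice as large as $B$ and $\rho+k/n$, and apply (15). ∎

### C.2 Proof of Lemma A.3

We first treat a fixed operator, and then take a union bound over all possible fits.

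Fix a symmetric support $A$ that contains the diagonal, with size $k$ and h-index $h\le n/L$. Fix $b\ge1$ with $\varepsilon_b:=L(b^4h/n)^{1/3}\le3$, and a deterministic operator $0\preceq J\preceq b^2P_A$. Put

$$
d_0=(b^2h^2n)^{1/3}\ge h,\qquad U=\{j:d_j>d_0\}.
$$

Then

$$
|U|\le\min(h,k/d_0),\qquad bL\sqrt{d_0/n}=b^2Lh/d_0=\varepsilon_b. \tag{16}
$$

Write $z_i=y_i+u_i$ with $y_i=\mathsf E[z_i\mid z_{i,U}]$. The Gaussian vector $u_i$ is independent of $z_{i,U}$, vanishes on $U$, and has covariance $\Sigma_u\preceq\kappa I$. Moreover, $\|y_i\|\le\kappa\|z_{i,U}\|$, and $\Sigma_y=\mathsf{Cov}(y_i)\preceq\kappa I$ has rank at most $|U|$. Define

$$
\Phi_r^2=\frac1n\sum_ia_i^2f_r(z_i),\qquad\overline\Phi_r^2=\mathsf E[\Phi_r^2\mid\mathbf Z_U],
$$

where $\mathbf Z_U$ denotes the columns of $\mathbf Z$ indexed by $U$.

**Concentration given the hubs.** Condition on a value of $\mathbf Z_U$ that satisfies the entrywise bound in (G1). Let $\mu=\max_i\max_{j\notin U}\|z_{i,A_j}\|$. For a vector $w$ that vanishes on $U$,

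$$
\|P_A(wz_i^\top+z_iw^\top)\|_F\le2\mu\|w\|,\qquad f_2(w)\le2\kappa b^2d_0\|w\|^2 .
$$

As functions of $(u_1,\dots,u_n)$, $\Phi_1$ and $\Phi_2$ therefore satisfy

$$
\|\nabla\Phi_1\|\le Cb\mu/\sqrt n,\qquad\|\nabla\Phi_2\|\le Cb\sqrt{d_0/n}.
$$

Since $\mu^2\le2\max_i\|y_i\|^2+2d_0\max_i\|u_i\|_\infty^2$, we have $\mathsf E[\mu^2\mid\mathbf Z_U]\le Cd_0L$. For a large constant $C_1$, the convex set $\mathcal B=\{\mu^2\le C_1d_0L\}$ thus has conditional probability at least $3/4$. It also contains the observed data on $\mathcal G$.

Put $\sigma=b\sqrt{d_0L/n}$. The function $\Phi_r$ is $C\sigma$-Lipschitz on $\mathcal B$. Let $\widetilde\Phi_r$ be an extension to the whole space with the same Lipschitz constant.

The Gaussian Poincaré inequality bounds the variance of a function of a standard Gaussian vector by the mean of its squared gradient norm [5]. Hence $\Phi_r$ and $\widetilde\Phi_r$ both have conditional variance at most $C\sigma^2$. Each of the events

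$$
\mathcal B,\qquad\{|\Phi_r-\overline\Phi_r|\le C\sigma\},\qquad\{|\widetilde\Phi_r-\mathsf E[\widetilde\Phi_r\mid\mathbf Z_U]|\le C\sigma\}
$$

has conditional probability at least $3/4$, so they intersect. It follows that $|\mathsf E[\widetilde\Phi_r\mid\mathbf Z_U]-\overline\Phi_r|\le C\sigma$.

Gaussian concentration for the Lipschitz function $\widetilde\Phi_r$ now gives, for $x\ge1$,

$$
\mathsf{Pr}\big(\mathcal G\cap\{|\Phi_r-\overline\Phi_r|>C\sigma\sqrt x\}\big)\le2e^{-x}. \tag{17}
$$

We take $x=C_2kL$ for a large constant $C_2$. By (16), the deviation is then at most $C\varepsilon_b\sqrt k$.

**The conditional mean.** Given $y$, the three terms of

$$
zz^\top-\Sigma=(yy^\top-\Sigma_y)+(yu^\top+uy^\top)+(uu^\top-\Sigma_u)
$$

have vanishing cross moments. Also, $f_2$ is a positive semidefinite quadratic form. Hence

$$
\mathsf E[f_r(z)\mid z_U]=\beta_r+z_U^\top Q_rz_U+\mathbf 1\{r=1\}\,\|J^{1/2}(yy^\top-\Sigma_y)\|_F^2,
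$$

with $\beta_r\ge0$, $Q_r\succeq0$ and $\mathsf{Tr}Q_r\le\kappa\tau$.

By (G2), the weighted sample average of the quadratic term is within $C\sqrt{hL/n}\,\tau$ of its mean.

The last term is at most $2b^2(\|y\|^4+\kappa^2|U|)$, and its mean is at most $Cb^2|U|^2$. On $\mathcal G$, its weighted sample average is at most $Cb^2|U|^2L$, because $\max_i\|y_i\|^2\le C|U|L$ and $n^{-1}\sum_i\|y_i\|^2\le C|U|$. By (16), $b^2|U|^2L\le\varepsilon_bk$.

Thus $|\overline\Phi_r^2-m_2\tau|\le C\varepsilon_b(\tau+k)$ on $\mathcal G$. Combining this with (17),

$$
|\Phi_r^2-m_2\tau|\le C\varepsilon_b(\tau+k),\qquad r=1,2, \tag{18}
$$

on $\mathcal G$, outside an event of probability $4e^{-C_2kL}$.

**Union bound over fits.** For each $A$ and each dyadic $b\le2\sqrt n$ as above, consider the set

$$
\mathcal M_{A,b}=\{\Theta\in\mathbb S_A:(C_0p)^{-1}I\preceq\Theta\preceq bI\}.
$$

With $A$ held fixed, each element defines an operator $0\preceq J\preceq b^2P_A$. Any two elements satisfy

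$$
\|J-J'\|\le b^4\|H-H'\|\le2b^4(C_0p)^3\|\Theta-\Theta'\|_F\le Cp^5\|\Theta-\Theta'\|_F .
$$

The quantities $\Phi_r^2$ and $\tau$ are linear in $J$. On $\mathcal G$, they change by at most $Cp^3\|J-J'\|$. So (18) extends from a $p^{-10}$-net of $\mathcal M_{A,b}$ to the whole set, with a larger constant.

Such a net has at most $e^{CkL}$ points, and there are at most $p^{2k}$ supports of size $k$. For $C_2$ large enough, summing the failure probabilities over $b$, over $k\ge p$, and over supports and net points gives at most $1/n$.

Finally, consider a fit with $\varepsilon\le1$. Then $h\le n/L$ and $B\le\sqrt n$. On $\mathcal G$, we have $\|W\|\le\mathsf{Tr}W\le C_0p$. The fit therefore belongs to $\mathcal M_{A,b}$ for its own support $A$ and a dyadic $b\in[B,2B)$. Since $\varepsilon_b\le3\varepsilon$, (18) proves the lemma. ∎
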